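# Optimal Sparsity–Accuracy Tradeoffs for Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) asks for a unit vector with $k$ non-zero entries that captures as much variance as possible. Approximation algorithms for SPCA often return $s>k$ non-zero entries, and we study how much accuracy these extra entries buy. We give a deterministic thresholding algorithm that, for every covariance matrix and every $k\le s\le k^{8/5}$, returns an $s$-sparse vector within a factor $O(k/\sqrt s)$ of the $k$-sparse optimum. Under the bipartite planted clique conjecture, this ratio is optimal among all polynomial time algorithms, up to a factor $O(\sqrt{\log k})$. Beyond this range, the same algorithm has ratio $O(k^{1/7})$ at sparsity $k^2$. A second algorithm attains any fixed relative error with sparsity $k^{O(\sqrt{\log k})}$ when the absolute row sums of the input are at most $\mathrm{poly}(k)$ times the optimum. The best known bound for general inputs is $k^{O(\log k)}$.

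## 1 Introduction

The leading principal component of a dataset usually involves every feature, which makes it hard to interpret. SPCA [dEJL07] limits the number of features that may be used. Given a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$ and an integer $k\ge2$, the problem is
$$\mathcal Z^*=\max\{x^\top Ax:\ \|x\|_2=1,\ \|x\|_0\le k\}.\tag{1}$$
Let $x^*$ denote a maximizer.

Problem (1) is NP-hard even to approximate within some constant factor [CPR16]. Chowdhury, Drineas, Woodruff and Zhou [CDWZ20] therefore proposed thresholding algorithms that give up some sparsity in exchange for accuracy. Their guarantees have additive errors, and depend on the trace of $A$ or on how close a semidefinite programming (SDP) solution is to rank one. This leaves a basic question: what is the best rate of exchange between sparsity and accuracy when nothing is assumed about $A$?

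**Notation.** An algorithm has *sparsity $s$ and ratio $\rho$* if it returns a unit vector $z$ with $\|z\|_0\le s$ and $z^\top Az\ge\mathcal Z^*/\rho$. We write $A[U]$ for the principal submatrix indexed by $U$, and $x_U$ for the vector $x$ with its entries outside $U$ set to zero. Since $A$ is PSD, $\|x\|_A=(x^\top Ax)^{1/2}$ is a seminorm, and $x^\top Ay\le\|x\|_A\|y\|_A$. We assume $A\ne0$ and break ties arbitrarily.

### 1.1 Our Contributions

Our first algorithm (`spca-walk`, Section 2) thresholds the columns of $A$, squares the surviving entries, and ranks the coordinates by a short walk in the resulting matrix. At sparsity $s=k^a$, for fixed $a\ge1$, its ratio is $O(k^{\gamma(a)})$, where
$$\gamma(a)=\max_{t\in\{1,2,\dots\}}\ \frac{t+1-a}{2t^2-t+1}.\tag{2}$$
For $a\le8/5$ this ratio is $O(k/\sqrt s)$. Section 4 gives the conditional lower bound that matches it.

| Output sparsity | $k$ | $k^{4/3}$ | $k^{3/2}$ | $k^{8/5}$ | $k^2$ | $k^3$ |
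|---|---|---|---|---|---|---|
| Exponent of our ratio | $1/2$ | $1/3$ | $1/4$ | $1/5$ | $1/7$ | $2/29$ |
| Exponent of the lower bound | $1/2$ | $1/3$ | $1/4$ | $1/5$ | – | – |

To our knowledge, the ratio $\sqrt k$ had not been improved polynomially, for arbitrary PSD matrices of arbitrary dimension, at any sparsity $k^a$ with $a<2$.

Our second algorithm (`spca-power`, Section 3) addresses the high accuracy regime. It thresholds a power of $A$ and attains ratio arbitrarily close to one, under a bound on the row sums of $A$.

**Applications to Sparse Kernel PCA.** The guarantee for `spca-walk` uses only positive semidefiniteness. It therefore holds for every kernel matrix, after $O(n^2)$ kernel evaluations.

### 1.2 Prior work

Chan, Papailiopoulos and Rubinstein [CPR16] obtained ratio $\sqrt k$ at sparsity $k$ by thresholding single columns. The first algorithm of [CDWZ20] has sparsity $k/\varepsilon^3$ and additive error $O(\varepsilon\operatorname{Tr}A)$. Their second algorithm, for matrices with unit-norm rows, has sparsity $O(\beta^2k^2/\varepsilon^2)$ and value at least $\mathcal Z^*/\alpha-\varepsilon$, where $\alpha$ and $\beta$ depend on the SDP solution. Del Pia and Zhou [DZ25] round the same SDP with ratio $k$ in general, and with ratio $O(\log n)$ under an assumption on its solution. The truncated power method [YZ13] and its restarted version [KSTZ26] have guarantees when an underlying covariance matrix has a sparse leading eigenvector.

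The closest work is by Iakovidis and Pensia [IP26]. They search balls of radius $L$ in the graph of large entries of $A$, whose degree is of order $k^2$. This gives sparsity $k^{O(L)}$ and ratio $k^{1/(2L)}$ for every PSD matrix, and hence a constant ratio at sparsity $k^{O(\log k)}$. Our first algorithm ranks the coordinates of such a ball instead of keeping all of them. Our second algorithm uses their ball argument directly, applied to a power of $A$.

Several other ingredients have precedents. Ranking vertices by a walk is standard in local graph partitioning [ST13], and counting short walks is standard for Densest $k$-Subgraph [FKP01]. The balancing of two levels in Section 3 is in the spirit of Saks and Zhou [SZ99]. The lower bound is a short variant of the approach of Berthet and Rigollet [BR13], based on a conjecture stated by Brennan and Bresler [BB20]. Our main contribution is the algorithm that meets this bound on all inputs.

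## 2 SPCA via Walk Thresholding

Let $s<n$, since otherwise the top eigenvector of $A$ is a valid output. Let $N(i)$ index the $s$ entries of largest magnitude in column $i$ of $A$. Define
$$H_{ji}=\begin{cases}A_{ji}^2&\text{if }j\in N(i),\\0&\text{otherwise.}\end{cases}$$
For a seed $v$ and a round $t$, the non-negative vector $H^te_v$ assigns a *score* to each coordinate. The algorithm groups the coordinates by score and runs ordinary PCA on each group.

> **Algorithm 1** (`spca-walk`)
>
> **Input:** a PSD matrix $A$ and integers $2\le k\le s$.
>
> 1. Set $a=\log s/\log k$, $\gamma=\gamma(a)$ and $T=\lceil(1-\gamma)/(2\gamma)\rceil$. Form $H$.
> 2. For each $v\in[n]$ and $t=0,\dots,T$, sort the support of $H^te_v$ by decreasing score. Cut this list into consecutive *blocks* of $s$ coordinates; the last block may be shorter.
> 3. Among all blocks, find a block $B$ that maximizes $\lambda_{\max}(A[B])$.
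> 4. **Return** a top unit eigenvector $z$ of $A[B]$, padded with zeros.

The terms in (2) are at most $1/2$, are eventually positive, and tend to zero. Hence the maximum exists, and $0<\gamma\le1/2$.

**Theorem 2.1.** *For every PSD matrix $A$, the output $z$ of Algorithm 1 has unit norm and at most $s$ non-zero entries, and*
$$z^\top Az\ \ge\ \frac{\gamma}{36\,k^{\gamma}}\,\mathcal Z^*.$$
*In particular, if $k\le s\le k^{8/5}$, then*
$$z^\top Az\ \ge\ \frac{\sqrt s}{180\,k}\,\mathcal Z^*.$$

The theorem reduces to the following bound for vectors whose non-zero entries all have the same magnitude.

**Lemma 2.2.** *Let $V=z^\top Az$. If $\sigma\in\{-1,0,1\}^n$ has $m\le k$ non-zero entries, then $\sigma^\top A\sigma\le36\,m^{1+\gamma}V$.*

Here is the idea. Scale $A$ so that $V=1$, and suppose that $\sigma$ has support $S$ and a large Rayleigh quotient $d$. Positive semidefiniteness then has two opposing consequences:

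- No block contains more than $4m/d$ elements of $S$.
- A subset of $S$ that lies in one block must interact with a part of $S$ that is about $d^2$ times larger, unless this part is spread over several blocks.

The first fact shows that little score can reach $S$ outside the first block. We prove that the walk leaves more score on $S$ than this. The first block must therefore contain a geometrically growing part of $S$, which eventually contradicts the first fact. Squaring the entries prevents paths outside $S$ from cancelling paths inside $S$. The full proofs are in Appendix A.

**Running time.** Forming $H$ takes $O(n^2)$ time, and each score vector has at most $\min\{n,s^T\}$ non-zero entries. Charging $O(s^3)$ per eigenvector computation gives a total of $O(n^2+nTs^2\min\{n,s^T\})$. For $s\le k^{8/5}$ we have $T\le2$, and the total is $O(n^2+ns^4)$.

**Using approximate eigenvectors.** The blocks do not depend on any eigenvector computation. If each block is solved only within a factor $1-\varepsilon$, the guarantee loses only that factor.

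## 3 SPCA via Powering and Thresholding

We now aim for a ratio close to one. Suppose we know a number $\Lambda\ge2$ such that
$$\max_i\sum_j|A_{ij}|\le\Lambda\mathcal Z^*.\tag{3}$$
The idea is to search the graph of large entries of $A^r$ instead of $A$. One step in this graph does the work of $r$ steps in the original graph. Its degree remains small unless a column of $A^r$ already yields a good solution.

For $0<\varepsilon\le1/2$, set $h=\ln(k/\varepsilon)$ and
$$r=\Big\lceil\frac{h}{\sqrt{\varepsilon\ln\Lambda}}\Big\rceil,\qquad L=\Big\lceil\frac{\ln k}{\varepsilon r}\Big\rceil,\qquad \eta=\frac\varepsilon4e^{-\varepsilon r},$$
$$D=\Big\lceil\frac{k^2}{\eta^2}\Big\rceil,\qquad s=\Big\lceil\frac{4\Lambda(e\Lambda)^{2r}(D+1)^L}{\varepsilon^2}\Big\rceil.$$
Whenever we ask for more than $n$ entries of a vector, we keep all of them.

> **Algorithm 2** (`spca-power`)
>
> **Input:** a PSD matrix $A$ and parameters $k,\varepsilon,\Lambda$.
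>
> 1. Compute $G=A^r$. Draw arcs from each $v$ to the $D$ indices of largest magnitude in $Ge_v$.
> 2. For each $v$, let $B_v$ be the set reachable from $v$ in at most $L$ steps. Let $y_v$ be a top unit eigenvector of $G[B_v]$, padded with zeros.
> 3. For each $y\in\{e_v,y_v:v\in[n]\}$, let $R_y$ index the $s$ entries of largest magnitude in $Gy$.
> 4. **Return** a top unit eigenvector $z$ of the best submatrix $A[R_y]$, padded with zeros.

**Theorem 3.1.** *Under (3), Algorithm 2 uses $\mathrm{poly}(n,1/\varepsilon)$ arithmetic operations and returns a unit vector $z$ with*
$$z^\top Az\ge(1-2\varepsilon)\mathcal Z^*,\qquad\|z\|_0\le\Lambda^{O(1)}(k/\varepsilon)^{O(\sqrt{\ln\Lambda/\varepsilon})}.$$

*Proof.* Scale $A$ so that $\mathcal Z^*=1$. We first show that some $y$ in Step 3 satisfies
$$\|Gy\|_2\ge e^{-\varepsilon r}.\tag{4}$$
This is immediate if a column of $G$ has norm at least one, so assume otherwise. Then every entry of $G$ of magnitude greater than $\eta/k\ge D^{-1/2}$ gives an arc.

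Let $S$ be the support of $x^*$. Obtain the symmetric matrix $G'$ from $G[S]$ by zeroing the entries of magnitude at most $\eta/k$. Then $\|G'[U]-G[U]\|_2\le\eta$ for every $U\subseteq S$. By Jensen's inequality, $x^{*\top}Gx^*\ge(x^{*\top}Ax^*)^r=1$, so $\|G'\|_2\ge1-\eta$. Considering the trace of $G'^{2L}$, we find $v\in S$ with
$$\|G'^Le_v\|_2^2\ge(1-\eta)^{2L}/k.$$
Every walk of length $L$ from $v$ along non-zero entries of $G'$ stays in $U=S\cap B_v$. Hence $\|G'[U]\|_2\ge(1-\eta)k^{-1/(2L)}$, and
$$\|Gy_v\|_2\ge\lambda_{\max}(G[B_v])\ge e^{-\varepsilon r/2}-2\eta\ge e^{-\varepsilon r}.$$
This proves (4).

Take such a $y$ and let $w=Gy/\|Gy\|_2$. The moments $\mu_j=y^\top A^jy$ satisfy $\mu_{2r+1}\ge\mu_{2r}^{1+1/(2r)}$, again by Jensen's inequality. Therefore
$$w^\top Aw=\mu_{2r+1}/\mu_{2r}\ge\|Gy\|_2^{1/r}\ge e^{-\varepsilon}.$$

Since $\|y\|_0\le(D+1)^L$, inequalities (3) and (4) give $\|w\|_1\le(e\Lambda)^r(D+1)^{L/2}$. Let $w'=w_{R_y}$. Then $\|w-w'\|_2^2\le\|w\|_1^2/s$. Also $\|A\|_2\le\Lambda$ by (3), so the choice of $s$ gives $\|w-w'\|_A\le\varepsilon/2$. Thus $\|w'\|_A\ge e^{-\varepsilon/2}-\varepsilon/2\ge1-\varepsilon$, while $\|w'\|_2\le1$. This proves the accuracy bound.

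Finally, $\ln(D+1)=O(h+\varepsilon r)$, so
$$\ln s=O\Big(r\ln\Lambda+\frac{h^2}{\varepsilon r}+h\Big)=O\big(\ln\Lambda+h\sqrt{\ln\Lambda/\varepsilon}\big).$$
The algorithm performs $r$ matrix products, $n$ graph searches and $O(n)$ eigenvector computations. ∎

**Interpretation of our guarantee.** Every entry of a PSD matrix has magnitude at most $\mathcal Z^*$. So (3) holds with $\Lambda=\mathrm{poly}(k)$ whenever each row has $\mathrm{poly}(k)$ non-zero entries, whatever their signs. For fixed $\varepsilon$, the sparsity is then $k^{O(\sqrt{\log k})}$.

## 4 Tightness of Our Bounds

We use the following form of a conjecture from [BB20].

**Bipartite planted clique conjecture.** Let $\ell$ and $n$ be polynomially related, and let $\kappa=o(\sqrt\ell)$ and $k=o(\sqrt n)$. No randomized polynomial time test distinguishes the following two distributions with error probability tending to zero:

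- a uniformly random matrix $X\in\{\pm1\}^{\ell\times n}$;
- the same matrix, with a uniformly chosen $\kappa\times k$ submatrix overwritten by ones.

**Theorem 4.1.** *Fix $1\le a<2$ and let $s=\lfloor k^a\rfloor$. Under the conjecture, no polynomial time algorithm for SPCA has sparsity $s$ and ratio $\rho=o\big(k/\sqrt{s\log k}\big)$.*

*Proof.* Suppose such an algorithm exists. Take $n=k^3$, $\ell=\lceil s\ln(5n)\rceil$ and $\kappa=\lceil33\rho\ell/k\rceil$. The assumption on $\rho$ gives $\kappa=o(\sqrt\ell)$. Run the algorithm on $A=X^\top X/\ell$.

In the planted case, the normalized indicator vector of the $k$ planted columns shows that $\mathcal Z^*\ge\kappa k/\ell\ge33\rho$. The output therefore has value at least $33$.

In the uniform case, fix a unit vector $y$. The entries of $Xy$ are independent and subgaussian with variance proxy one. Hence $\mathbb E\exp(\|Xy\|_2^2/4)\le2^{\ell/2}$, and
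$$\Pr\big[\|Xy\|_2^2>8\ell\big]\le2^{\ell/2}e^{-2\ell}.$$
Choose a $1/2$-net of the unit sphere on each support of size $s$. These nets have at most $(5n)^s\le e^\ell$ points in total. With probability $1-o(1)$, every net point satisfies $\|Xy\|_2^2\le8\ell$. In that event, every $s$-sparse unit vector has value at most $4\cdot8=32$.

Comparing the value of the output with $32$ distinguishes the two cases. ∎

The proof also covers randomized algorithms, which can be repeated while keeping the best output.

## 5 Conclusion, limitations, and future work

Under the bipartite planted clique conjecture, Theorems 2.1 and 4.1 determine the best polynomial time ratio for SPCA, up to a factor $O(\sqrt{\log k})$, at every sparsity $k^a$ with $1\le a\le8/5$. Two rounds of a thresholded walk suffice to attain it.

We have not determined the whole tradeoff. For $8/5<a<2$, our exponent is $(3-a)/7$, while the lower bound is $(2-a)/2$. We also do not know whether a constant ratio is possible with $\mathrm{poly}(k)$ sparsity on all PSD matrices. Theorem 3.1 is progress on that question only under (3). Our results are theoretical, and we have not evaluated the algorithms on data.

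## Appendix A: SPCA via Walk Thresholding: Proofs

Scaling $A$ does not change the blocks, so assume $V=1$. Then
$$\|y\|_A\le\|y\|_2\quad\text{whenever $y$ is supported in one block.}\tag{5}$$

Round $0$ makes each singleton $\{i\}$ a block. Round $1$ makes the support of $He_i$ a block, if it is non-empty. Let $w$ be the restriction of $Ae_i$ to this support. By (5),
$$\|w\|_2^2=w^\top Ae_i\le\|w\|_A\|e_i\|_A\le\|w\|_2.$$
Consequently,
$$\sum_jH_{ji}\le1,\qquad\text{and}\qquad|A_{ji}|\le s^{-1/2}\ \text{ for }j\notin N(i).\tag{6}$$
In particular, the entries of every score vector sum to at most one.

### Proof of Lemma 2.2

Suppose the lemma fails, and take a counterexample $\sigma$ whose support $S$ has the least possible size $m$. Set
$$d=\frac{\sigma^\top A\sigma}{m}>36m^\gamma,\qquad K=\frac{4m}{d},\qquad b=\frac{d^2}{64}.$$
We have $s=k^a\ge m^a$, and the term $t=1$ of (2) gives $\gamma\ge1-a/2$. Therefore
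$$b\ge m^{2\gamma},\qquad 9K\le m^{1-\gamma},\qquad m/\sqrt s\le d/8.\tag{7}$$

For $i\in S$, minimality gives $\|\sigma-\sigma_ie_i\|_A^2\le36(m-1)^{1+\gamma}\le d(m-1)$. The left side equals $dm-2\sigma_i(A\sigma)_i+A_{ii}$. Hence
$$\sigma_i(A\sigma)_i\ge d/2\quad\text{for every }i\in S.\tag{8}$$

**Step 1: each block contains little of $S$.** If $U\subseteq S$ lies in one block, then (5) and (8) give
$$d|U|/2\le\sigma_U^\top A\sigma\le\sqrt{|U|}\sqrt{dm}.$$
Thus every block contains at most $K$ elements of $S$.

Let $q$ be a score vector with blocks $B_1,B_2,\dots$. Each score in $B_{c+1}$ is at most the average score in $B_c$. Therefore
$$\sum_{j\in S\setminus B_1}q_j\le\frac Ks\sum_c\sum_{j\in B_c}q_j\le\frac Ks.\tag{9}$$

**Step 2: choosing the seed.** For $i\in S$, let $f_{i,1}\ge\dots\ge f_{i,m}$ be the numbers $\sqrt{H_{ji}}$, $j\in S$, in decreasing order. By (6) and (7), the entries $A_{ji}$ with $j\in S\setminus N(i)$ have total magnitude at most $d/8$. So (8) implies $\sum_rf_{i,r}\ge3d/8$.

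Let $\Delta$ be the least non-negative integer such that
$$\sum_{r>\Delta}f_{i,r}\le d/8\quad\text{for every }i\in S.\tag{10}$$
For each $i$, the first $\Delta$ terms sum to at least $d/4$, and by (6) their squares sum to at most one. By the Cauchy–Schwarz inequality, $\Delta\ge d^2/16\ge b$.

By the minimality of $\Delta$, some $v\in S$ satisfies $\sum_{r\ge\Delta}f_{v,r}>d/8$. We use this $v$ as the seed and write $p^t=H^te_v$.

**Claim.** *For each $t=1,\dots,T$, there are a set $U_t\subseteq S$ of size $u_t$, contained in the first block of $p^t$, and a number $\theta_t$ with $p^t_i\ge\theta_t$ for all $i\in U_t$, such that*
$$g_t:=\frac{u_t}{\Delta b^{t-1}}\ge1\qquad\text{and}\qquad u_t\theta_t\ge\Big(\frac b{9\Delta}\Big)^t\frac1{g_t^2}.\tag{11}$$

The claim implies the lemma. Indeed, by (7) and the choice of $T$,
$$u_T\ge\Delta b^{T-1}\ge b^T\ge m^{2\gamma T}\ge m^{1-\gamma}>K,$$
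which contradicts Step 1. We prove the claim by induction on $t$.

**Step 3: the first round.** Since $\sum_{r\ge\Delta}r^{-3/2}\le3/\sqrt\Delta$, the choice of $v$ yields an index $r\ge\Delta$ with
$$f_{v,r}\ge\frac d{24}\cdot\frac{\sqrt\Delta}{r^{3/2}}.$$
Let $U_1$ consist of the $r$ elements of $S$ with the highest scores in $p^1$, and let $\theta_1=f_{v,r}^2$. These scores are positive, so $U_1$ lies in the only block of $p^1$. Moreover, $g_1=r/\Delta\ge1$ and
$$u_1\theta_1\ge\frac{d^2\Delta}{576\,r^2}=\frac b{9\Delta}\cdot\frac1{g_1^2}.$$

**Step 4: the next round leaves much score on $S$.** Suppose (11) holds for some $1\le t<T$. Write $U=U_t$, $u=u_t$, $\theta=\theta_t$ and $q=p^{t+1}$. Let $F$ be the intersection of $S$ with the first block of $q$. Let $W$ consist of the $\min\{|F|,\lfloor bu\rfloor\}$ elements of $F$ with the highest scores.

Each of $U$ and $W$ lies in a block. By (5),
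$$\sigma_U^\top A\sigma_W\le\sqrt u\,\sqrt{bu}=du/8.$$
Together with (8), this gives
$$\sum_{i\in U}\sum_{j\in S\setminus W}|A_{ji}|\ge3du/8.$$

We remove two kinds of terms from this sum:

- The terms with $j\notin N(i)$. They total at most $du/8$, by (6) and (7).
- For each $i$, the terms that correspond to $f_{i,r}$ with $r>\Delta$. They total at most $du/8$, by (10).

At most $u\Delta$ terms remain. Each has the form $\sqrt{H_{ji}}$, and together they total at least $du/8$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in U}\sum_{j\in S\setminus W}H_{ji}\ge\frac{(du/8)^2}{u\Delta}=\frac{bu}\Delta.$$
Since $q_j\ge\theta\sum_{i\in U}H_{ji}$, we obtain
$$\sum_{j\in S\setminus W}q_j\ge M:=\frac{bu\theta}\Delta.\tag{12}$$

**Step 5: much of this score lies in the first block.** By Step 1, $\Delta g_t=u/b^{t-1}\le K/b^{t-1}$. Using (11), then $g_t\ge1$ and $t+1\ge2$, and finally (7), we get
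$$M\ge\Big(\frac b{9\Delta g_t}\Big)^{t+1}\ge\Big(\frac{b^t}{9K}\Big)^{t+1}\ge m^{(t+1)((2t+1)\gamma-1)}.$$
With $\tau=t+1$, the last exponent equals $(2\tau^2-\tau+1)\gamma-\gamma-\tau$. By (2), this is at least $1-a-\gamma$. Hence
$$M\ge m^{1-\gamma}/m^a\ge9K/s.$$
Subtracting (9) from (12) now gives $\sum_{j\in F\setminus W}q_j\ge M/2$.

In particular, $F\setminus W$ is non-empty. Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the scores in $F$. The elements of $F\setminus W$ are exactly those of rank $r>bu$. Since $\sum_{r>bu}r^{-3}\le\frac32(bu)^{-2}$, some rank $r>bu$ satisfies
$$q_{(r)}\ge\frac M3\cdot\frac{(bu)^2}{r^3}.$$
Let $U_{t+1}$ consist of the first $r$ elements of $F$, and let $\theta_{t+1}=q_{(r)}$. Then $g_{t+1}=g_t\,r/(bu)\ge1$, and
$$u_{t+1}\theta_{t+1}\ge\frac b{3\Delta}\,u\theta\,\Big(\frac{g_t}{g_{t+1}}\Big)^2\ge\Big(\frac b{9\Delta}\Big)^{t+1}\frac1{g_{t+1}^2}.$$
This proves the claim, and with it the lemma. ∎

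### Proof of Theorem 2.1

The norm and the sparsity of $z$ follow from the description of the algorithm.

Let $\xi_1\ge\dots\ge\xi_k$ be the $k$ largest magnitudes of the entries of $x^*$, and set $\xi_{k+1}=0$. Let $\sigma^{(m)}$ carry the signs of $x^*$ on the first $m$ of these coordinates and be zero elsewhere, where a zero entry is given the sign $+1$. Then
$$x^*=\sum_{m=1}^k(\xi_m-\xi_{m+1})\,\sigma^{(m)}.$$
Put $p=(1+\gamma)/2\le1$, and note that $m^p-(m-1)^p\le m^{p-1}$. The triangle inequality, Lemma 2.2 and summation by parts give
$$\sqrt{\mathcal Z^*}=\|x^*\|_A\le6\sum_{m=1}^k(\xi_m-\xi_{m+1})\,m^p\le6\sum_{m=1}^k\xi_m\,m^{p-1}.$$
Since $\sum_m\xi_m^2=1$, the Cauchy–Schwarz inequality yields
$$\mathcal Z^*\le36\sum_{m=1}^km^{\gamma-1}\le\frac{36\,k^\gamma}{\gamma}.$$
As $V=1$, this is the first statement.

For the second statement, let $a\le8/5$ and put $g=1-a/2\ge1/5$. The term $t=1$ of (2) equals $g$. For $t\ge2$,
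$$g(2t^2-t+1)-(t+1-a)=(t-1)\big((2t+1)g-1\big)\ge0.$$
Thus $\gamma=g$. It follows that $k^\gamma=k/\sqrt s$ and $36/\gamma\le180$. ∎
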